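# NestMTL: Near-Optimal Resource Use in Hierarchical Federated Multi-Task Learning with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated multi-task learning (MTL), terminals hold the data, each base station (BS) trains one task, and a cloud server couples the tasks. Planning under a resource budget requires knowing which numbers of server, BS and terminal iterations can deliver a given accuracy. We answer this question, up to logarithmic factors, for empirical risk minimization with smooth convex sample losses accessed as black boxes. The answer covers every fixed positive definite task-relationship matrix and synchronous cells of different sizes and speeds. Each cell must have at least two terminals, with equal data sizes and speeds, and its data may be placed arbitrarily or at random. We give an explicit formula for the required number of server iterations. A nested primal-dual method, NestMTL, attains it without copying samples between terminals. In polynomially large dimension, a matching lower bound holds for all randomized algorithms, even with proximal access and unlimited messages. In particular, server iterations and terminal work obey a polynomial trade-off that no algorithm in this model can remove.

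**Index Terms:** Federated learning, multi-task learning, resource allocation, oracle complexity, variance reduction.

## I. Introduction

A cellular network can compute at its terminals, at its BSs and in the cloud, and the prices of the three tiers differ widely. Yi et al. [1] mapped federated MTL onto this hierarchy and asked how the iteration numbers should be chosen under a budget. They obtained a contraction factor for one dual coordinate method while the coupling between tasks is held fixed. This leaves the number of server iterations unanalyzed. It also leaves open whether the observed trade-off between tiers belongs to the method or to the problem.

Earlier work treats parts of the question. CoCoA [2] and MOCHA [3] relate communication to local solver accuracy, but have no matching lower bounds. Hanzely et al. [4] determine the communication complexity of mean-regularized MTL for span-based algorithms, with one device per task. The methods in [5], [6] add an intermediate tier. For a single task, Arjevani and Shamir [7] bound the rounds of a restricted class of algorithms. Lee et al. [8] show that about $\sqrt{\kappa/S}$ rounds are optimal in such a class, with condition number $\kappa$ and $S$ random samples per machine. Their machines store a second, resampled share of the data. Without a communication constraint, $n$ samples require about $n+\sqrt{n\kappa}$ evaluations [9], [10]. Woodworth et al. [11] limit computation and communication together, but their lower bounds depend only on the depth and size of the computation.

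We determine the joint requirement on all three tiers. Our contributions are as follows.

1. For every task-relationship matrix and every schedule of Section II, we give a number $M^\circ$ of server iterations, defined in (5), that suffices up to logarithmic factors. The method that attains it reuses one fixed placement of the data throughout.
2. We prove that in polynomially large dimension every randomized black-box algorithm needs $M^\circ$ server iterations, up to a squared logarithm. The bound holds for each matrix and each schedule separately.
3. For identical cells with mean regularization, we obtain the feasible resource region in closed form. For random placement we also obtain the least cost under the prices of [1]. Both are tight up to logarithmic factors.

The upper bound applies to the linear predictors of [1]. The lower bound uses general smooth convex losses. It does not exclude gains from linear structure, which are possible in related problems [12].

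Section II states the model. Section III gives a method for one tier, and Section IV analyzes and nests it. Section V proves the lower bound and derives the trade-offs. Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ cells. Cell $b$ consists of a BS and $N_b\ge2$ terminals, and it learns a model $w_b\in\mathbb R^d$. Each of its terminals stores $S_b$ samples, so the cell has $n_b=N_bS_b$ samples. Sample $i$ has a convex loss $f_{b,i}:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient.

An $N\times N$ matrix $\Gamma$ acts on tuples $W=(w_1,\dots,w_N)$ by $(\Gamma W)_b=\sum_c\Gamma_{bc}w_c$. We write $\langle W,W'\rangle_\Gamma=\langle W,\Gamma W'\rangle$ and $\|W\|_\Gamma^2=\langle W,W\rangle_\Gamma$. Given a known matrix $\Omega\succ0$, the goal is to find the minimizer $W^*$ of

$$F(W)=f(W)+\tfrac12\|W\|_{\Omega^{-1}}^2,\qquad f(W)=\sum_b f_b(w_b),\qquad f_b=\frac1{n_b}\sum_i f_{b,i}. \tag{1}$$

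Put $\kappa=L\|\Omega\|$, where $\|\cdot\|$ is the spectral norm. Up to a factor $N$, the mean-regularized objective of [1] is the case

$$\Omega^{-1}=\lambda_1I+\lambda_2\big(I-\tfrac1N\mathbf 1\mathbf 1^\top\big). \tag{2}$$

We consider two placements of the data.

- **Arbitrary placement.** The assignment of samples to terminals is worst-case.
- **Random placement.** The losses are fixed first. Each cell's samples are then split among its terminals uniformly at random, once. This includes data that are i.i.d. within each cell.

In a *terminal iteration*, a terminal makes one oracle call. It chooses one of its own samples $i$, a point $w$ and a weight $\nu>0$, and receives

$$f_{b,i}(w),\qquad \nabla f_{b,i}(w),\qquad \arg\min_u\big\{f_{b,i}(u)+\tfrac\nu2\|u-w\|^2\big\}.$$

An exact dual coordinate step can be computed from such a call.

In a *BS iteration*, each terminal of cell $b$ performs $H_b$ terminal iterations, and the cell then exchanges messages. In a *server iteration*, each cell $b$ performs $K_b$ BS iterations, and all cells then exchange messages through the cloud. The cloud outputs $\hat W$ after $M\ge1$ server iterations. Algorithms may use shared randomness, arbitrary messages and arbitrary computation on the answers they have received.

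### B. Problem Formulation

We call $\hat W$ *$\epsilon$-accurate* if

$$\|\hat W-W^*\|_{\Omega^{-1}}^2\le\epsilon\|W^*\|_{\Omega^{-1}}^2 .$$

In this norm $F$ is $1$-strongly convex and $(1+\kappa)$-smooth. Using the relative objective gap instead therefore changes $\epsilon$ by at most a factor $1+\kappa$. An algorithm *solves* the problem if, for all admissible losses, its output is $\epsilon$-accurate with probability at least $3/4$. Under random placement, this probability includes the placement.

As in [1], each resource $j$ imposes a constraint

$$M\sum_b K_b\big(C_{j,\rm BS}+N_bH_bC_{j,\rm dev}\big)\le C_{j,\rm bud}. \tag{3}$$

The cost is proportional to $M$, and remains so if server iterations also have a price. Feasibility is thus decided by the least $M$ that a schedule $(K_b,H_b)_b$ permits.

**Table I. Derived quantities**

| Notation | Definition | Meaning |
|---|---|---|
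| $h_b$ | $\min\{H_b,S_b\}$ | Samples a terminal can touch per BS iteration |
| $A_b$ | $K_bN_bh_b$ | Calls per server iteration, with $H_b$ capped at $S_b$ |
| $B_b$ | $\min\{A_b,n_b\}$ | Samples a cell can touch per server iteration |
| $s_b$ | $h_b$ if random, $1$ if arbitrary | Gain from local iterations under each placement |

Define the *capacity* of a cell and the optimally scaled condition number of a matrix $\Gamma\succ0$ by

$$\tau_b=\min\Big\{K_b\sqrt{s_b},\ \frac{A_b}{\sqrt{B_b}}\Big\},\qquad \chi(\Gamma)=\min\{t:\ \Gamma\preceq\Delta\preceq t\Gamma\ \text{ for some diagonal }\Delta\}. \tag{4}$$

With $T=\operatorname{diag}(\tau_b)$, we will show that the least $M$ is, up to logarithmic factors,

$$\boxed{M^\circ=\sqrt{\chi(I+L\Omega)}+\max_b\frac{n_b+\sqrt{n_bL\Omega_{bb}}}{A_b}+\sqrt{L\,\|T^{-1}\Omega T^{-1}\|}.} \tag{5}$$

The three terms are the costs of reconciling the tasks, of reading each cell's data, and of sequential progress inside the cells. Logarithms will involve

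$$P=2N(1+\kappa)\max_b n_bK_bH_b .$$

Dividing $F$ by $L$ replaces $\Omega$ by $L\Omega$. We therefore take $L=1$ until Section V-C.

## III. A Primal-Dual Method for One Tier

We first reduce (1) to proximal problems on small batches. The reduction will be used at two tiers. In this section and Section IV-A, the integers $1\le B_b\le n_b$ and the numbers $\tau_b\ge1$ are therefore free parameters.

If $B_b<n_b$, a *batch* $Z$ of cell $b$ is a list of $B_b$ independent uniform indices, and we put $\beta_b=1/B_b$. If $B_b=n_b$, it is the whole list, and we put $\beta_b=0$. Let $f_Z$ be the average loss over $Z$, and let $p_b=B_b/n_b$.

**Assumption 1.** $\beta_b\tau_b^2\le1$ for every $b$.

**Definition 1.** A *request* with batch $Z$, weight $\nu$, center $x$ and vector $v$ asks for the minimizer of
$$f_Z(w)+\tfrac\nu2\|w-x\|^2+\langle v,w\rangle .$$
Its *radius* is the distance from $x$ to this minimizer. An answer has *tolerance* $\eta$ if it lies within distance $\eta$ of the minimizer. Answers may not depend on random choices that have yet to be made.

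In one *phase*, each cell computes one batch gradient or answers one request. A full gradient of $f_b$ is charged $\lceil1/p_b\rceil$ phases.

Define
$$D_b(u,w)=f_b(u)-f_b(w)-\langle\nabla f_b(w),u-w\rangle,\qquad V_b(u,w)=\frac1{n_b}\sum_i\|\nabla f_{b,i}(u)-\nabla f_{b,i}(w)\|^2 .$$
The function $\sqrt{V_b}$ satisfies the triangle inequality. Smoothness and convexity give

$$V_b(u,w)\le2D_b(u,w),\qquad V_b(u,w)\le\langle\nabla f_b(u)-\nabla f_b(w),u-w\rangle\le\|u-w\|^2. \tag{6}$$

For a fresh batch, $\nabla f_Z(u)-\nabla f_Z(w)$ is an unbiased estimate of $\nabla f_b(u)-\nabla f_b(w)$, with variance at most $\beta_bV_b(u,w)$.

A cell will need to make the gradient of

$$\Psi(w)=D_b(w,x)+\tfrac\nu2\|w-x\|^2+\langle v,w\rangle \tag{7}$$

small without reading all of its data. We use the recursive regularization of [13], [14].

> **Procedure 1: LocalSolve.** Put $\Psi_1=\Psi$. For $k=1,\dots,\ell$:
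>
> 1. Draw a fresh batch $Z$ and compute $\nabla f_Z(x)$.
> 2. Minimizing $\Psi_k$ with $f_b$ replaced by $f_Z$ is a request with center $x$ and weight $2^{k-1}\nu$. Let $w_k$ be its answer.
> 3. Put $\Psi_{k+1}(w)=\Psi_k(w)+\frac12\,2^{k-1}\nu\|w-w_k\|^2$.
>
> Return $w_\ell$.

**Lemma 1.** Suppose that $2^{\ell-1}\nu\ge1$, that $\nu\ge36\ell^2\beta_b$, and that all answers have tolerance $\eta$. Put $\Xi=\beta_b\,\mathbb EV_b(x,w_\ell)+(2^\ell\nu\eta)^2$. Then
$$\mathbb E\|\nabla\Psi(w_\ell)\|^2\le72\ell^2\,\Xi .$$
The radius of each request has second moment at most $2\,\mathbb E\|w_\ell-x\|^2+784\ell^2\Xi/\nu^2$.

*Proof.* See Appendix A. ∎

We now choose the parameters. Let

$$m_0=\sqrt{\chi(I+\Omega)}+\max_b\beta_b\big(n_b+\sqrt{n_b\Omega_{bb}}\big)+\|T^{-1}\Omega T^{-1}\|^{1/2}, \tag{8}$$

and put $\ell=1+\lceil\log_2(1+\kappa)\rceil$ and $m=\lceil18\ell m_0\rceil$. Let $\Delta$ attain $\chi(I+\Omega)$ in (4), and define
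$$\sigma_b=4\min\{\Delta_{bb},\,m_0^2\tau_b^2\},\qquad \Sigma=\operatorname{diag}(\sigma_b),\qquad \nu_b=\frac{m(1+m+mp_b)}{\sigma_b}.$$
Both $\Delta$ and $m_0^2T^2$ dominate $\Omega$. Hence $\Omega^{-1}\succeq\frac12(\Delta^{-1}+m_0^{-2}T^{-2})\succeq2\Sigma^{-1}$. Together with (8) and Assumption 1, this gives

$$\begin{gathered}2\Omega\preceq\Sigma\preceq m^2(I+\Omega),\qquad 73\ell^2\beta_b\sigma_b\le m^2,\qquad 3\beta_b\Omega_{bb}\le m^2p_b,\\ \max\{\tau_b^{-2},(1+\kappa)^{-1}\}\le m^2/\sigma_b\le\nu_b\le3m^2 .\end{gathered} \tag{9}$$

In particular, Lemma 1 applies with $\nu=\nu_b$.

> **Algorithm 1: One stage.** The input is a pair of tuples $(x_0,y_0)$. Compute $g_0=\nabla f(x_0)$ and set
> $$\tilde x_0=x_0,\qquad c_0=(I+\Omega)^{-1}(g_0+\Omega y_0),\qquad e_0=g_0-c_0 .$$
> For $t=1,\dots,6m$, perform the following steps. The cell index on the iterates is omitted in steps 2 and 3.
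>
> 1. The server sends each cell its block of $z_t=-\Omega\big((1-\frac1m)y_{t-1}+\frac1mc_{t-1}\big)$.
> 2. Cell $b$ defines $r_t(w)=w-z_t+m(w-x_{t-1})+mp_b(w-\tilde x_{t-1})$. It obtains $x_t$ from LocalSolve, applied to the function (7) with center $x_{t-1}$, weight $\nu_b$ and gradient
> $$\nabla\Psi(w)=\nabla f_b(w)-\nabla f_b(x_{t-1})+\tfrac m{\sigma_b}r_t(w)+e_{t-1}.$$
> 3. Each cell independently draws a fresh batch $Z$ and uploads
> $$e_t=\nabla f_Z(x_t)-\nabla f_Z(x_{t-1})+\tfrac m{\sigma_b}r_t(x_t)+e_{t-1},$$
> $$\hat g_t=\nabla f_Z(x_t)-\nabla f_Z(\tilde x_{t-1})+\nabla f_b(\tilde x_{t-1}).$$
> 4. The server sets $y_t=(1-\frac1m)y_{t-1}+\frac1m\hat g_t$ and $c_t=\hat g_t-e_t$.
> 5. Draw one uniform $u_t\in[0,1]$, common to all cells. A cell with $p_b\ge u_t$ sets $\tilde x_{t,b}=x_{t,b}$ and computes its full gradient there. The others keep $\tilde x_{t,b}=\tilde x_{t-1,b}$.
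>
> Return the averages of $x_1,\dots,x_{6m}$ and of $y_0,\dots,y_{6m-1}$.

*Remark.* The extrapolation and momentum come from primal-dual methods [15], [16]. The anchor $\tilde x$ follows [10], [17], and carrying the residual $e_t$ forward follows [18]. The new feature is the separation of two errors. The error relative to the old anchor passes only through $\Omega$, where independence across cells reduces its cost to the diagonal entries $\Omega_{bb}$. Only the error between consecutive iterates is charged at the larger weight $\sigma_b$.

## IV. The NestMTL Method

### A. Convergence Analysis of One Tier

The *one-tier method* first makes a small change of the objective, described at the start of the next proof. It then runs successive stages of Algorithm 1 from $(0,0)$ and outputs $-\Omega y$ for the last returned $y$.

**Theorem 1.** Let Assumption 1 hold, let $\epsilon,\delta\in(0,\frac12]$, and put $Q=N(1+\kappa)\max_bn_b/(\epsilon\delta)$. Use $O(\log Q)$ stages. There is a tolerance $\eta$, computed from $\nabla f(0)$, with the following property. If all answers have tolerance $\eta$, then with probability at least $1-\delta$:

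1. the output is $\epsilon$-accurate;
2. the method uses at most $m_0\operatorname{polylog}Q$ phases, and every request of cell $b$ has weight at least $\tau_b^{-2}$;
3. every request has radius at most $Q^{O(1)}\eta$.

*Proof.* **Preparation.** Let $\mu=1/(2+2\kappa)$. Replace each loss by $\frac12(f_{b,i}+\frac\mu2\|\cdot\|^2)$, and replace $\Omega$ by $2(\Omega^{-1}-\mu I)^{-1}$. This halves $F$ and keeps the losses $1$-smooth. The new matrix lies between $2\Omega$ and $4\Omega$, so $m_0$, $\kappa$ and the accuracy criterion change by constant factors. A request for the new losses is a request for the old ones with a larger weight. We run the method on this version, in which $f$ is $1/(4+4\kappa)$-strongly convex.

Let $G^*=\nabla f(W^*)$, so that $W^*=-\Omega G^*$. For the analysis, subtract $W^*$ from $x,\tilde x,z$, subtract $G^*$ from $y,c,\hat g$, and replace $f_b$ by $D_b(w_b^*+\cdot\,,w_b^*)$. The updates keep their form. Now $f_b\ge0$, $f_b(0)=0$ and $\nabla f(0)=0$. Define
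$$\Phi(x,y)=f(x)+\tfrac12\|y\|_\Omega^2 .$$

**One stage.** Condition on the input of the stage. Write
$$g_t=\nabla f(x_t),\qquad \gamma_t=g_t-e_t,\qquad \zeta_t=\hat g_t-g_t,\qquad \zeta_0=0,$$
so that $c_t=\gamma_t+\zeta_t$ for all $t\ge0$. Let $r_t$ be the tuple of the values $r_t(x_t)$. Put $V_{t,b}=V_b(x_{t-1,b},x_{t,b})$ and $\tilde V_{t,b}=V_b(\tilde x_{t-1,b},x_{t,b})$. Let $\mathbb E_t$ denote expectation over the batches of step 3.

Step 3 gives $r_t=\frac1m\Sigma(\gamma_{t-1}-\mathbb E_t\gamma_t)$. Expanding squares and using $g_t-\gamma_t=e_t$,

$$\mathbb E\langle r_t,g_t\rangle=\frac1{2m}\,\mathbb E\Big[\|\gamma_{t-1}\|_\Sigma^2-\|\gamma_t\|_\Sigma^2-\|g_t-\gamma_{t-1}\|_\Sigma^2+\|e_t\|_\Sigma^2\Big]. \tag{10}$$

Under $\mathbb E_t$, the vector $e_{t,b}$ has mean $\nabla\Psi(x_{t,b})$ and variance at most $\beta_bV_{t,b}$. By Lemma 1 and (9),

$$\frac1{2m}\mathbb E\|e_t\|_\Sigma^2\le\frac m2\sum_b\mathbb EV_{t,b}+Q^{O(1)}\eta^2. \tag{11}$$

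We next bound $\langle r_t,g_t\rangle$ from below. By (6),
$$\langle w-u,\nabla f_b(w)\rangle\ge f_b(w)-f_b(u)+\tfrac12V_b(u,w).$$
Apply this with $w=x_{t,b}$ and with $u$ equal to $0$, $x_{t-1,b}$ and $\tilde x_{t-1,b}$. By step 5, $p_b(f_b(x_{t,b})-f_b(\tilde x_{t-1,b}))$ is the expected increment of $f_b$ at the anchor. Hence

$$\begin{aligned}\mathbb E\langle r_t+z_t,g_t\rangle\ge\mathbb E\Big[&f(x_t)+m\big(f(x_t)-f(x_{t-1})\big)+m\big(f(\tilde x_t)-f(\tilde x_{t-1})\big)\\&+\frac m2\sum_b\big(V_{t,b}+p_b\tilde V_{t,b}\big)\Big].\end{aligned} \tag{12}$$

For the server term, put $a=(1-\frac1m)y_{t-1}$. Expanding $\mathbb E_t\|y_t\|_\Omega^2$ gives
$$-\langle z_t,g_t\rangle=\frac m2\big(\mathbb E_t\|y_t\|_\Omega^2-\|a\|_\Omega^2\big)-\frac1{2m}\Big(\|g_t-c_{t-1}\|_\Omega^2-\|c_{t-1}\|_\Omega^2+\mathbb E_t\|\zeta_t\|_\Omega^2\Big).$$
Since $\|a\|_\Omega^2\le(1-\frac1m)\|y_{t-1}\|_\Omega^2$ and $2\Omega\preceq\Sigma$,

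$$\begin{aligned}-\langle z_t,g_t\rangle\ge{}&\frac m2\big(\mathbb E_t\|y_t\|_\Omega^2-\|y_{t-1}\|_\Omega^2\big)+\frac12\|y_{t-1}\|_\Omega^2\\&-\frac1{2m}\Big(\|g_t-\gamma_{t-1}\|_\Sigma^2+2\|\zeta_{t-1}\|_\Omega^2+\mathbb E_t\|\zeta_t\|_\Omega^2\Big).\end{aligned} \tag{13}$$

The blocks of $\zeta_t$ are independent and centered under $\mathbb E_t$. By (9),

$$\mathbb E_t\|\zeta_t\|_\Omega^2\le\sum_b\beta_b\Omega_{bb}\tilde V_{t,b}\le\frac{m^2}3\sum_bp_b\tilde V_{t,b}. \tag{14}$$

Add (12) and (13), compare with (10), and sum over $t$. The terms $\|g_t-\gamma_{t-1}\|_\Sigma^2$ cancel. The $V$ terms absorb $e_t$ by (11), and the $\tilde V$ terms absorb the $\zeta$ terms by (14). Dropping the nonnegative final values of the telescoping sums leaves

$$\sum_{t=1}^{6m}\mathbb E\Phi(x_t,y_{t-1})\le2mf(x_0)+\frac m2\|y_0\|_\Omega^2+\frac1{2m}\|c_0\|_\Sigma^2+Q^{O(1)}\eta^2. \tag{15}$$

The definition of $c_0$ gives $\|c_0\|_{I+\Omega}^2=\langle c_0,g_0\rangle+\langle c_0,y_0\rangle_\Omega$. By Cauchy–Schwarz and $\|g_0\|^2\le2f(x_0)$,
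$$\|c_0\|_{I+\Omega}^2\le\|g_0\|^2+\|y_0\|_\Omega^2\le2\Phi(x_0,y_0).$$
By (9), the right side of (15) is therefore at most $3m\Phi(x_0,y_0)+Q^{O(1)}\eta^2$. As $\Phi$ is convex, the output $(\bar x,\bar y)$ of the stage satisfies

$$\mathbb E\Phi(\bar x,\bar y)\le\tfrac12\Phi(x_0,y_0)+Q^{O(1)}\eta^2. \tag{16}$$

**Accuracy.** Return to the original coordinates and let $\rho=\|W^*\|_{\Omega^{-1}}$. Initially $\Phi\le(1+\kappa)\rho^2/2$, and
$$\rho\le\|\nabla f(0)\|_\Omega\le(1+\kappa)\rho .$$
If $\nabla f(0)=0$, output $0$. Otherwise take $\eta=Q^{-C}\|\nabla f(0)\|_\Omega$ for a large absolute constant $C$. After $O(\log Q)$ stages, (16) gives $\mathbb E\Phi\le\epsilon\delta\rho^2/6$. The squared error of the output is at most $2\Phi$, so claim 1 fails with probability at most $\delta/3$.

**Phases.** Starting a stage costs at most $2m_0$ phases, and steps 2 and 3 cost $2\ell+3$. The costs of step 5 are independent and at most $2m_0$. Each is also at most $2\min\{1/u_t,\max_bn_b\}$, which has mean $O(\log Q)$. A Chernoff bound gives the phase count with failure probability at most $\delta/3$. The bound on the weights is in (9).

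**Radii.** By (15), (16) and the strong convexity of $f$, every iterate satisfies $\mathbb E\|x_t-W^*\|^2\le Q^{O(1)}\rho^2$. Lemma 1, (6) and (9) then bound the second moment of every radius by $Q^{O(1)}\eta^2$. There are $Q^{O(1)}$ requests. Markov's inequality and a union bound give claim 3 with failure probability at most $\delta/3$. ∎

### B. Description of NestMTL

From now on $B_b$ and $\tau_b$ are those of Section II. In this subsection, "poly" and $\tilde O$ refer to $\bar P=Pd/\epsilon$. Fix integers $\bar k=\Theta(\log^2\bar P)$ and $\Lambda=\Theta(\log\bar P)$ with sufficiently large constants, and put
$$(\tau_b')^2=\max\Big\{1,\ \frac{s_b}{101\,\bar k^2\Lambda}\Big\}.$$

NestMTL has three tiers.

- **Server tier.** Run the one-tier method on (1) with parameters $B_b,\tau_b$ and $\delta=1/8$.
- **BS tier.** A request of weight $\nu$ is itself an instance of (1), with one task, $B_b$ losses and $\Omega=1/\nu$. Its linear term is absorbed into the losses. BS $b$ answers it by the one-tier method with batch size $N_bh_b$ and capacity $\tau_b'$. The accuracy and failure probability are $1/\mathrm{poly}$.
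- **Terminal tier.** A request of the BS tier, with tolerance $\eta'$, is solved to error $\eta'/\mathrm{poly}$. If $\tau'_b=1$, use $\Lambda$ steps of gradient descent. Otherwise use $\Lambda$ epochs of the stochastic variance-reduced gradient method (SVRG) [19], with all inner steps on one terminal. Round the result to the nearest point of $\frac{\eta'}{\sqrt d}(\mathbb Z^d+u)$, where $u\in[0,1]^d$ is fresh and uniform.

Batches are drawn by sample index, without regard to where the samples are stored. The rounding makes the iterates coincide, with high probability, with those of a process that is independent of the placement. The same local data can then be used indefinitely. Recycling randomness by shifted rounding goes back to Saks and Zhou [20], and Jin et al. [21] use a related argument to reuse samples in variance reduction.

We need the following case of [19, Theorem 1]. Consider convex $L'$-smooth functions whose average is $\nu$-strongly convex. An SVRG epoch uses one full gradient and at least $50L'/\nu$ independent uniform draws, with step size $1/(10L')$. Such an epoch at least halves the expected objective gap.

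**Theorem 2.** In the model of Section II, for either placement and every $\epsilon\in(0,\frac12]$, NestMTL solves the problem with
$$M\le M^\circ\operatorname{polylog}(Pd/\epsilon).$$
It uses only gradient calls and copies no sample between terminals. Apart from sample indices, each message consists of $O(1)$ vectors in $\mathbb R^d$.

*Proof.* Call a probability negligible if it is at most $\bar P^{-C}$, where $C$ can be made as large as needed by adjusting constants. The numbers of batches and requests are polynomial, so union bounds over them preserve negligibility.

**Parameters.** We have $\tau_b\ge1$. If $B_b<n_b$, then $A_b=B_b$ and $\tau_b^2\le B_b$. Thus Assumption 1 holds at the server tier, where $m_0\le M^\circ$.

At the BS tier, $(\tau_b')^2\le h_b\le N_bh_b\le B_b$, so Assumption 1 holds again. Since $1/\nu\le\tau_b^2$, the quantity (8) at this tier is at most

$$1+\frac{B_b+\tau_b\sqrt{B_b}}{N_bh_b}+\frac{\tau_b}{\tau_b'}\le1+2K_b+\frac{K_b\sqrt{s_b}}{\tau_b'}=\tilde O(K_b). \tag{17}$$

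**A reference run.** Modify NestMTL in two ways. The terminal tier rounds the exact minimizer, and any BS-tier output that misses its tolerance is replaced by the exact minimizer. This reference run is independent of the placement.

All its answers meet their tolerances. Theorem 1 therefore applies to the server tier and, conditionally on the past, to every run of the BS tier. Except with probability $1/8$ plus a negligible amount, all conclusions of that theorem hold for all these runs. In that case no replacement occurs. Indeed, the radii are at most poly times the tolerance, and we choose the BS-tier accuracy to be a sufficiently small inverse polynomial.

**Loads.** Fix any placement. By Chernoff bounds, except with negligible probability, each server-tier batch contains any one sample $O(\log\bar P)$ times. It also has $O(B_b\log\bar P/N_b)$ entries on any one terminal. A second application shows that each BS-tier batch contains any one sample at most $\bar k$ times and has at most $\bar kh_b$ entries on any one terminal.

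A BS-tier batch gradient thus takes $\tilde O(1)$ BS iterations. A server-tier batch gradient takes $\tilde O(B_b/(N_bh_b))$ BS iterations. The latter is a full gradient for the BS tier, and its cost agrees with the charge in Definition 1.

**One terminal-tier request.** Condition on a request of the reference run, with batch $Z$ and weight $\nu\ge(\tau_b')^{-2}$. Suppose that its multiplicities are at most $\bar k$ and its radius is at most $\mathrm{poly}\cdot\eta'$. This conditioning does not affect the law of the placement.

If $\tau_b'=1$, then $\nu\ge1$. Gradient descent with step size $1/(1+\nu)$ at least halves the distance to the minimizer in each step.

Otherwise the placement is random. Let $\bar Z$ be the set of distinct indices in $Z$, so that $|\bar Z|\ge N_bh_b/\bar k$. After reweighting by multiplicities, the requested objective is a uniform average over $\bar Z$ of convex $(\bar k+\nu)$-smooth functions. All $\Lambda$ epochs of SVRG together need at most
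$$101\,\bar k(\tau_b')^2\Lambda=h_b/\bar k$$
draws.

Choose a terminal that holds the most elements of $\bar Z$, breaking ties by terminal number. It holds at least $h_b/\bar k$ of them. Given the numbers held by all terminals, its share is a uniformly random subset of $\bar Z$ of the given size. Listed in random order, this share is the beginning of a uniform permutation of $\bar Z$.

The terminal now simulates independent uniform draws from $\bar Z$, as in [8, Lemma 1]. If $j$ distinct elements have been drawn, then with probability $j/|\bar Z|$ it repeats a uniformly chosen one. Otherwise it takes the next element of its list. The list does not run out, so the SVRG guarantee holds over the joint randomness of the placement and these choices.

In both cases the solver starts at the center and uses $\tilde O(1)$ BS iterations. By Markov's inequality, its error exceeds $\eta'/\mathrm{poly}$ only with negligible probability.

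**Coupling.** Two points at distance $\varrho$ are rounded differently with probability at most $d\varrho/\eta'$ over the fresh shift. For each request of the reference run, the rounded solver output therefore equals the rounded exact minimizer, except with negligible probability.

These failure events share one placement and may be dependent, but a union bound still applies. Outside their union and the earlier exceptional events, induction over the requests shows that NestMTL and the reference run coincide.

**Count.** A BS-tier phase takes $\tilde O(1)$ BS iterations. By (17), a server-tier phase takes $\tilde O(K_b)$ BS iterations in cell $b$, which is $\tilde O(1)$ server iterations. A full gradient of $f_b$ takes $\lceil n_b/B_b\rceil$ server iterations, as charged. Theorem 1 now gives $M=\tilde O(M^\circ)$. The method stops if it reaches this bound, and its total failure probability is below $1/4$. ∎

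## V. Lower Bound and Resource Trade-offs

### A. Hard Instances

We use hidden chains with flat regions, following [9], [11]. Links that few samples hold appear in [8], [9]. The constructions below adapt these ideas to a prescribed matrix $\Omega$ and to unequal cells. Auxiliary symbols in this section are independent of those in Sections III and IV.

Let $q\ge2$ be even, and let $\mathcal X=\mathcal X_0\oplus\dots\oplus\mathcal X_q$ be an orthogonal sum of *layers*. Write $\mathcal X_{\le j}$ for the sum of layers $0$ to $j$. For each cell, choose:

- unit vectors $a_{b,j}\in\mathcal X_{j-1}\oplus\mathcal X_j$ for $1\le j\le q$, called *links*;
- sets $I_{b,j}$ of samples that *hold* link $j$;
- a weight $\alpha_b\in[0,\frac18]$ and a vector $l_b\in\mathcal X$.

Let $U:\mathcal X\to\mathbb R^d$ be an independent, uniformly random linear isometry. With $\delta=1/(200q(1+\kappa))$, define

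$$f_{b,i}(w)=\langle Ul_b,w\rangle+\frac{q\delta}2\|w\|^2+\frac{\alpha_b}2\sum_{j:\,i\in I_{b,j}}\big(|\langle Ua_{b,j},w\rangle|-\delta\|w\|\big)_+^2. \tag{18}$$

Setting $\delta=0$ makes (1) quadratic. Its minimizer then has the form $UW^\circ$ with $W^\circ\in\mathcal X^N$.

**Definition 2.** In a *censored run* of an algorithm, each call is assigned a subspace $\mathcal E\subseteq\mathcal X$ from a fixed list of at most $N(q+1)$ subspaces. The call is answered after deleting from (18) some links orthogonal to $\mathcal E$. The run is also assigned a *depth*. With the coins, the placement and the holder sets fixed, we require the following.

- The event that a call is assigned $\mathcal E$, and on that event its query and answer, depend on $U$ only through $U|_{\mathcal E}$.
- The event that the depth is $j$, and on that event the output, depend on $U$ only through $U|_{\mathcal X_{\le j}}$.

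**Lemma 2.** The losses (18) are convex and $1$-smooth. Let $0<\theta\le1/q$, let $\theta_j=(q-j+\frac12)\theta$, and let $c_1,c_2\ge0$ be not both zero. Suppose that:

1. each layer $j\ge1$ contributes $c_1\cosh^2\theta_j+c_2\sinh^2\theta_j$ to $\|W^\circ\|_{\Omega^{-1}}^2$, and layer $0$ contributes at most $c_1\cosh^2\theta_0$;
2. a censored run has depth at most $q/2$ with probability at least $1/2$.

If $d$ exceeds a fixed polynomial in $N$, $\dim\mathcal X$, $1+\kappa$ and the number of calls, then the true output is $\frac1{100}$-accurate with probability less than $3/4$.

*Proof.* See Appendix B. ∎

### B. The Lower Bound

**Theorem 3.** There is an absolute constant $c$ with the following property. Fix any $\Omega$, any cell sizes and schedule as in Section II, and either placement. If $d\ge P^c$ and $\epsilon\le1/100$, then every algorithm that solves the problem has
$$M\ge\frac{M^\circ}{c\log^2P}.$$

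*Proof.* We may assume that $M\le M^\circ\le P^{O(1)}$ and that all permitted calls are made. All quantities in the dimension requirement of Lemma 2 will then be $P^{O(1)}$. An algorithm that solves every instance also succeeds with probability at least $3/4$ on a random instance. We treat the terms of (5) separately. A term bounded by a constant needs no proof, since $M\ge1$.

**Step 1: the coupling term.** Let $\Gamma=\Omega+8I$ and $\chi'=\chi(\Gamma)\ge\chi(I+\Omega)/8$. We may assume $\chi'\ge36$.

The semidefinite program in (4) is strictly feasible. Let $\Delta$ be an optimal diagonal matrix for $\Gamma$. The optimality conditions give $X,Y\succeq0$ with
$$\operatorname{diag}X=\operatorname{diag}Y,\qquad \operatorname{tr}(\Gamma Y)=1,\qquad (\Delta-\Gamma)X=0,\qquad (\chi'\Gamma-\Delta)Y=0 .$$
The rows $x_b$ of $X^{1/2}$ and $y_b$ of $Y^{1/2}$ therefore satisfy

$$\|x_b\|=\|y_b\|,\qquad\sum_c\Gamma_{bc}x_c=\Delta_{bb}x_b,\qquad\sum_c\Gamma_{bc}y_c=\frac{\Delta_{bb}}{\chi'}y_b. \tag{19}$$

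Let every layer be $\mathbb R^N\oplus\mathbb R^N$. Let $\tilde a_{b,j}$ have component $(x_b,y_b)$ in layer $j-1$ and component $(-x_b,y_b)$ in layer $j$. For fixed $b$ these vectors are mutually orthogonal, because $\|x_b\|=\|y_b\|$. Their normalizations are the links. Every sample holds every link, and $\alpha_b=1/8$. A cell with $x_b=0$ holds no links. Let $\Pi_b$ be the orthogonal projection onto the span of the $\tilde a_{b,j}$.

Define $\theta$ by $\tanh^2(\theta/2)=1/\chi'$, so that $\theta\le3/\sqrt{\chi'}$. Let $q$ be the largest even integer not exceeding $\sqrt{\chi'}/3$, and put $u_j=\sinh((q+1-j)\theta)$. Let $G_b$ be $\sum_{j=1}^qu_j\tilde a_{b,j}$ with its layer-$0$ component removed. Since $u_{q+1}=0$, its component in each layer $j\ge1$ is

$$\big((u_{j+1}-u_j)x_b,\ (u_{j+1}+u_j)y_b\big)=\big(-2\sinh\tfrac\theta2\cosh\theta_j\,x_b,\ \ 2\cosh\tfrac\theta2\sinh\theta_j\,y_b\big). \tag{20}$$

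For $2\le j\le q$, equation (19) and the identity $u_{j-1}+u_{j+1}=2u_j\cosh\theta$ give
$$\langle\tilde a_{b,j},(\Gamma G)_b\rangle=\Delta_{bb}\|x_b\|^2u_j\Big(2-2\cosh\theta+\frac{2+2\cosh\theta}{\chi'}\Big)=0 .$$
Set
$$l_b=G_b+\tfrac18\Pi_b(\Omega G)_b=(I-\Pi_b)G_b+\tfrac18\Pi_b(\Gamma G)_b .$$
The last expression shows that $l_b\in\mathcal X_0+\operatorname{span}\tilde a_{b,1}$. The middle expression shows that the quadratic losses have gradient $G$ at $-\Omega G$. Hence $W^\circ=-\Omega G$ and $\|W^\circ\|_{\Omega^{-1}}=\|G\|_\Omega$. By (20), condition 1 of Lemma 2 holds.

Suppose $M\le q/2$. In server iteration $t$, delete all links $j>t$, and assign to the calls of cell $b$ the subspace $\mathcal X_{\le t-1}+\operatorname{span}\tilde a_{b,t}$. The deleted links of that cell are orthogonal to this subspace. Everything from earlier server iterations depends only on $U|_{\mathcal X_{\le t-1}}$. This is a censored run of depth $M$, contradicting Lemma 2. Thus $\sqrt{\chi(I+\Omega)}=O(M)$.

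**Step 2: a chain shared by several cells.** Fix a nonempty set $\mathcal S$ of cells. Let $\omega$ be the top eigenvalue of the principal submatrix $\Omega_{\mathcal S\mathcal S}$. Let $v$ be a corresponding eigenvector, extended by zero.

The layers are now lines with unit vectors $e_0,\dots,e_q$, and $a_{b,j}=(e_{j-1}-e_j)/\sqrt2$. In a cell $b\in\mathcal S$, every link is held by exactly $r_b$ samples. Put
$$\mu=\frac18\min_{b\in\mathcal S}\frac{r_b}{n_b},\qquad \alpha_b=\frac{\mu n_b}{r_b}.$$
Other cells hold no links and have $l_b=0$. At $\delta=0$, each $f_b$ with $b\in\mathcal S$ has Hessian $\frac\mu2\mathsf L$ on $\mathcal X$, where $\mathsf L$ is the Laplacian of the path.

Define $\theta$ by $\cosh\theta=1+1/(\mu\omega)$. Let $q$ be the largest even integer not exceeding $\sqrt{\mu\omega/2}$, so that $q\theta\le1$. The vector $x=\sum_j\cosh\theta_j\,e_j$ satisfies $(\frac\mu2\mathsf Lx)_j=-x_j/\omega$ for $1\le j\le q$. Hence
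$$l_b=-v_b\big(\tfrac1\omega x+\tfrac\mu2\mathsf Lx\big)$$
lies in $\mathcal X_0$. With this choice $W_b^\circ=(\Omega v)_b\,x/\omega$, and condition 1 of Lemma 2 holds.

Define the *progress* of a call on sample $i$ as follows. Let $j^-$ be the largest progress among the earlier calls whose answers can reach it, or $0$ if there are none. Its progress is the largest $j\ge j^-$ such that $i$ holds all of the links $j^-+1,\dots,j$.

Assign $\mathcal X_{\le j}$ to this call and delete all links beyond $j$. Every deleted link held by $i$ has index at least $j+2$, so it is orthogonal to $\mathcal X_{\le j}$. Induction along the order of calls shows that this is a censored run whose depth is the largest progress. Lemma 2 gives the implication

$$\text{depth}\le R\ \text{ with probability at least }\tfrac12\quad\Longrightarrow\quad\sqrt{\mu\omega}=O(R+1). \tag{21}$$

If $q<2$, the conclusion is trivial.

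**Step 3: bounds on progress.** We use three ways of choosing holder sets.

*(a) Alternating sets, for arbitrary placement.* All samples of $\lfloor N_b/2\rfloor$ terminals hold the odd links. All samples of another $\lfloor N_b/2\rfloor$ terminals hold the even links. Then $n_b/r_b\le3$, and a BS iteration raises the progress by at most one.

In (b) and (c), the sets $I_{b,j}$ are independent uniform $r_b$-subsets. Both cases use the following observation. Consider a period that starts at progress $j$, and let $k\ge j+2$. Condition on $U$, the coins, the placement and all holder sets of links below $k$. This determines the calls that would be made in the period if no sample held link $k$. The actual calls agree with these until link $k$ is passed, and $I_{b,k}$ is still uniform.

*(b) Sets that are rare on a terminal.* Let $r_b=\lfloor n_b/(2h_b)\rfloor$. Since $N_b\ge2$, we have $r_b\ge1$ and $n_b/r_b\le4h_b$.

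In one BS iteration a terminal touches at most $h_b$ distinct samples. By the observation, it passes each link $k\ge j+2$ with conditional probability at most $h_br_b/n_b\le1/2$. Its gain is therefore $O(\log P)$, except with probability $P^{-C}$ for any desired constant $C$.

*(c) Sets that are rare in a cell.* Let $r_b\le n_b/2$ and $u=\lfloor n_b/(2r_b)\rfloor$. Order the cell's calls linearly, consistently with the schedule, and let each see all earlier ones. This only strengthens the algorithm.

Consider a period of $A$ consecutive calls during which no other cell raises this cell's progress. In the hypothetical run of the observation, take the call that first reaches $k-1$ and the next $u-1$ calls, as far as they exist. Call link $k$ *slow* if $I_{b,k}$ misses all their samples.

Each link $k\ge j+2$ is slow with conditional probability at least $1/2$. Passing a slow link takes at least $u$ further calls, so at most $A/u$ slow links are passed. Among $g$ successive links, more than $g/4$ are slow except with probability $e^{-g/8}$. The gain over the period is therefore $O(A/u+\log P)$, except with probability $P^{-C}$.

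**Step 4: the capacity term.** If $\tau_b=K_b\sqrt{s_b}$, put $k_b=K_b$. Use (a) for arbitrary placement and (b) for random placement.

Otherwise $\tau_b=A_b/\sqrt{B_b}<K_b\sqrt{s_b}$. This forces $H_b<S_b$, so the cell makes exactly $A_b$ calls per server iteration. Put $k_b=A_b/B_b$, and use (c) with $r_b=\max\{1,\lfloor n_b/(2A_b)\rfloor\}$. Then $u\ge B_b/3$ and $n_b/r_b\le4B_b$.

In every case $k_b\ge1$ and $n_b/r_b\le4\tau_b^2/k_b^2$. By a union bound, with probability at least $1/2$, every cell in $\mathcal S$ gains $O(k_b\log P)$ in every server iteration.

Group the cells by $\lfloor\log_2k_b\rfloor$ and $\lfloor\log_2\tau_b\rfloor$. There are $O(\log^2P)$ groups. Take one group as $\mathcal S$, and let $k,\tau$ be the values of one of its members. Then $1/\mu=O(\tau^2/k^2)$, and the depth is $O(Mk\log P)$. By (21),
$$\omega/\tau^2=O(M^2\log^2P).$$
This bounds the norm of the group's diagonal block of $T^{-1}\Omega T^{-1}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence
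$$\|T^{-1}\Omega T^{-1}\|^{1/2}=O(M\log^2P).$$

**Step 5: the data term.** If $A_b\ge n_b$, the term of cell $b$ is at most $1+\sqrt{\Omega_{bb}}/\tau_b$, which Step 4 covers. Otherwise $H_b<S_b$, and the cell makes $MA_b$ calls in total.

First let all losses be zero, except for one uniformly chosen sample of cell $b$. Its loss is $\pm\langle e,w\rangle$, with $e\ne0$ fixed and a uniform sign. If $MA_b<n_b/4$, this sample is missed with probability above $3/4$. No output is accurate for both signs, so the failure probability exceeds $3/8$. Hence $MA_b\ge n_b/4$.

Next apply Step 2 with $\mathcal S=\{b\}$ and $r_b=1$, and apply (c) to the whole run. By (21),
$$\sqrt{\Omega_{bb}/n_b}=O\big(MA_b/n_b+\log P\big).$$
The two bounds give $n_b+\sqrt{n_b\Omega_{bb}}=O(MA_b\log P)$.

Adding the conclusions of Steps 1, 4 and 5 proves the theorem. ∎

*Remark.* Take one task, one BS iteration per server iteration and $H_1\ge S_1$. Then (5) is of order $1+\sqrt\kappa$ for arbitrary placement and $1+\sqrt{\kappa/S_1}$ for random placement. These are the rates of [7] and [8]. The second is attained here without additional data on the terminals.

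### C. Resource Trade-offs

Theorems 2 and 3 decide the feasibility of (3) for every schedule, up to logarithmic factors in the budgets: one substitutes $M^\circ$ for $M$. The following statements hold up to these factors, and necessity is under the hypotheses of Theorem 3.

Suppose that $N\ge2$ and that $\Omega$ is given by (2). Let all cells have $N_0$ terminals, $n=N_0S$ samples and the same $K,H$. Put
$$\kappa=\frac L{\lambda_1},\qquad \kappa_1=\frac L{N\lambda_1}+\frac{(N-1)L}{N(\lambda_1+\lambda_2)},\qquad \kappa_2=1+\frac{L\lambda_2}{\lambda_1(\lambda_1+\lambda_2+L)} .$$

**Corollary 1 (resource region).** Let $H\le S$, and let $E=MKHN_0$ be the total number of terminal iterations in a cell. The problem can be solved if and only if, up to logarithmic factors,

$$M^2\gtrsim\kappa_2,\qquad (MK)^2s\gtrsim\kappa,\qquad E\gtrsim n+\sqrt{n\kappa_1}+\min\Big\{\frac\kappa M,\sqrt{n\kappa}\Big\}. \tag{22}$$

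Here $s=H$ for random placement and $s=1$ for arbitrary placement.

*Proof.* We have $L\Omega_{bb}=\kappa_1$. Averaging over permutations shows that a multiple of the identity is optimal in (4). Thus $\chi(I+L\Omega)$ is the ordinary condition number, which equals $\kappa_2$. Finally, $M\tau_b\ge\sqrt\kappa$ is equivalent to $(MK)^2s\ge\kappa$ together with $\max\{ME,E^2/n\}\ge\kappa$. Apply Theorems 2 and 3. ∎

*Remark.* The first condition is the communication bound of [4]. The second makes the trade-off of [1] precise. Under random placement, $H$ terminal iterations reduce the requirement $\sqrt\kappa$ on BS iterations by a factor $\sqrt H$. Under arbitrary placement they do not reduce it.

The third condition shows that the tiers cannot always be minimized together. Take $L=1$, $\lambda_1=n^{-2}$, $\lambda_2=n^{-1}$, $N=n$, $N_0=2$ and $H=1$. For $\sqrt n\le M\le n$, the least work is $E\approx n^2/M$ under either placement. Thus $M\approx\sqrt n$ and $E\approx n$ are each attainable, but the first forces $E\gtrsim n^{3/2}$.

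**Corollary 2 (least cost).** Assume random placement and one resource with positive prices, and put $C=C_{\rm BS}+N_0C_{\rm dev}$. Up to logarithmic factors, the least cost (3) per cell, over all algorithms and all common $M,K,H$, is

$$C_{\rm dev}\big(n+\sqrt{n\kappa_1}\big)+C\Big(\sqrt{\kappa_2}+\sqrt{\kappa/S}\Big)+\sqrt{\kappa\,N_0C_{\rm dev}\,C}. \tag{23}$$

NestMTL attains it with $K=1$ and $H=\min\{S,\lceil C_{\rm BS}/(N_0C_{\rm dev})\rceil\}$.

*Proof.* The schedule $(MK,1,H)$ can simulate $(M,K,H)$ at the same cost, so take $K=1$. With $h=\min\{H,S\}$, Theorems 2 and 3 give the cost
$$(C_{\rm BS}+N_0HC_{\rm dev})\Big(\sqrt{\kappa_2}+\frac{n+\sqrt{n\kappa_1}}{N_0h}+\sqrt{\frac\kappa h}\Big).$$
The first factor is at least $C$ and at least $N_0hC_{\rm dev}$, hence at least their geometric mean. This gives (23) as a lower bound.

For the stated $H$, the first factor is at most $2C$. If $H<S$, then $N_0HC_{\rm dev}\ge C/2$, and (23) follows. If $H=S$, the second factor is $O(\sqrt{\kappa_2}+\sqrt{\kappa/S})$, because $\kappa_1\le\kappa$. ∎

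## VI. Conclusion

We have determined, up to logarithmic factors, which iteration budgets suffice for hierarchical federated MTL with black-box smooth convex losses in high dimension. The task relationship enters through three quantities: a scaled condition number, the diagonal of $\Omega$, and one eigenvalue weighted by the cell capacities. NestMTL attains the resulting bound with data that stay on their terminals. We have not optimized the logarithms. Unequal terminals within a cell, a learned matrix $\Omega$ and formal privacy guarantees are outside the model.

## Appendix A: Proof of Lemma 1

Drop the cell index. Put $\nu_k=2^{k-1}\nu$, and let $u_k$ be the minimizer of $\Psi_k$. Both $\Psi_k$ and its sampled version are $\nu_k$-strongly convex. Let $\xi_k$ be the gradient of the sampled version at $u_k$. Since $u_k$ is determined before the $k$-th batch is drawn,

$$\mathbb E\|\xi_k\|^2\le\beta\,\mathbb EV(x,u_k). \tag{24}$$

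Put $a_k=\|\xi_k\|+2^\ell\nu\eta$ and $a=\sum_ka_k$. Both $w_k$ and the exact sampled minimizer lie within $a_k/\nu_k$ of $u_k$. Comparing the values of $\Psi_{k+1}$ at $u_{k+1}$ and $u_k$ gives $\|u_{k+1}-w_k\|\le\|u_k-w_k\|$.

For $w\in\{u_k,w_k\}$ we have
$$\nabla\Psi(w)=\nabla\Psi_k(w)-\sum_{j<k}\nu_j(w-w_j).$$
The $j$-th step of the path $w_1,\dots,w_{k-1},w$ has length at most $a_j/\nu_j+a_{j+1}/\nu_{j+1}$. In the displayed sum, this step has total weight $\nu_1+\dots+\nu_j\le\nu_{j+1}$. The sum therefore has norm at most $\sum_{j<k}(2a_j+a_{j+1})$.

Moreover, $\nabla\Psi_k(u_k)=0$ and $\|\nabla\Psi_\ell(w_\ell)\|\le(1+\nu_\ell)a_\ell/\nu_\ell\le2a_\ell$. Hence

$$\|\nabla\Psi(u_k)\|\le3a,\qquad\|\nabla\Psi(w_\ell)\|\le3a. \tag{25}$$

By (6) and the inequality $\|g+g'\|^2\ge4\langle g,g'\rangle$,
$$\|\nabla\Psi(u)-\nabla\Psi(w)\|^2\ge4\nu V(u,w).$$
Thus $\sqrt{V(u_k,w_\ell)}\le3a/\sqrt\nu$. Let $\bar a=(\mathbb Ea^2)^{1/2}$, which is finite. From (24), the triangle inequality for $\sqrt V$ and Minkowski's inequality,
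$$\bar a\le\ell\Big(\sqrt{\beta\,\mathbb EV(x,w_\ell)}+2^\ell\nu\eta\Big)+3\ell\sqrt{\beta/\nu}\;\bar a .$$
The last coefficient is at most $1/2$, so $\bar a^2\le8\ell^2\Xi$. With (25), this proves the first claim.

Strong convexity and (25) give $\|u_k-w_\ell\|\le6a/\nu$. Every radius is therefore at most $\|w_\ell-x\|+7a/\nu$, which proves the second claim. ∎

## Appendix B: Proof of Lemma 2

**Admissibility.** For a unit vector $a$, let $s(w)=|\langle a,w\rangle|-\delta\|w\|$. The function $\frac12s_+^2$ has a Lipschitz gradient. Where $s\le0$, its value and gradient vanish. Where $s>0$, its Hessian is
$$\nabla s\,\nabla s^\top-\frac{\delta s}{\|w\|}\Big(I-\frac{ww^\top}{\|w\|^2}\Big),$$
which lies between $-\delta I$ and $2aa^\top+2\delta^2I$.

Links of the same parity are orthogonal, so $\sum_ja_{b,j}a_{b,j}^\top\preceq2I$. The Hessian of (18) is therefore almost everywhere between $0$ and $(q\delta+\frac18(4+2q\delta^2))I\preceq I$. This remains true after deleting links.

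**The censored and true runs agree.** Suppose that every deleted link $a$ satisfies $|\langle Ua,w\rangle|\le\delta\|w\|$, both at the query point and at the returned proximal point. Then the returned value and gradient are those of the full loss. The returned proximal point also satisfies the optimality condition for the full loss. The whole answer is therefore correct.

Fix the coins, the placement and the holder sets. Given $U|_{\mathcal E}$ and a unit vector $a\perp\mathcal E$, the vector $Ua$ is uniform on the sphere of a subspace of dimension at least $d-\dim\mathcal X$. For every $w$ determined by $U|_{\mathcal E}$,

$$\mathbb E\big[\langle Ua,w\rangle^2\,\big|\,U|_{\mathcal E}\big]\le\frac{\|w\|^2}{d-\dim\mathcal X}. \tag{26}$$

Apply Markov's inequality and take a union bound over calls, subspaces and links. For $d$ as in the lemma, the two runs agree except with probability $1/100$.

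**An accurate output must use the hidden layers.** On $[0,1]$ we have $t\le\sinh t\le1.2t$. The layers $j>q/2$ thus carry at least the fractions
$$\frac{q/2}{(q+1)\cosh^2(5/4)}\qquad\text{and}\qquad\frac1{1.44}\cdot\frac{q^2-1}{2(4q^2-1)}$$
of the $\cosh^2$ and $\sinh^2$ contributions, respectively. Both fractions exceed $1/16$.

Let $\Pi$ project each block onto the image under $U$ of these layers. In the rest of the proof, norms of tuples are $\Omega^{-1}$-norms, measured in units of $\|W^\circ\|$. Then $\|\Pi UW^\circ\|\ge1/4$.

At a point $w$, the gradient of (18) differs from its value for $\delta=0$ by at most $2q\delta\|w\|$ in Euclidean norm. Strong convexity of $F$ gives $\|W^*-UW^\circ\|\le2q\delta\kappa\le0.01$. A $\frac1{100}$-accurate output is therefore within $0.111$ of $UW^\circ$. It satisfies $\|\Pi\hat W\|\ge0.139$ and $\|\hat W\|\le1.111$, so

$$\|\Pi\hat W\|^2>\|\hat W\|^2/100. \tag{27}$$

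Suppose the censored run has depth $j\le q/2$. Apply (26), with $\mathcal E=\mathcal X_{\le j}$, to the blocks of $\Omega^{-1/2}\hat W$ and an orthonormal basis of the hidden layers. By Markov's inequality, (27) has conditional probability at most $100\dim\mathcal X/(d-\dim\mathcal X)\le1/100$.

The true output is thus accurate with probability at most $\frac12+\frac2{100}<\frac34$. ∎
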